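# Unrooted Budgeted Prize-Collecting Tours and Trees Without Thresholds: A 2-Approximation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unrooted budgeted prize-collecting traveling salesman and minimum spanning tree problems ask for a tour or tree in an undirected graph that respects a cost budget and contains as many vertices as possible. The 2-approximation of Paul, Freund, Ferber, Shmoys, and Williamson locates an exact threshold value of a dual multiplier and recurses on up to $O(n)$ subgraphs. We ask how runs of its primal-dual subroutine at well-separated multipliers are related. We show that the clusters and their potentials are monotone in the multiplier, and that one can interpolate between two runs without losing potential. This gives a deterministic 2-approximation for both unrooted problems, with no $\epsilon$, no threshold, and no recursion. On a graph with $n$ vertices and size $m$, it makes $O(\log n)$ calls to the subroutine and uses $O(m\log^3 n)$ operations. With nonnegative integer vertex weights of total $P$, the bounds are $O(\log P)$ calls and $O(m\log n\log(nP)\log P)$ operations.

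*Key words:* approximation algorithms, primal-dual method, traveling salesman problem, nearly linear time

## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph with edge costs $c_e\ge 0$ and integer vertex weights $p_v\ge0$, and let $D\ge0$ be a budget. A tour is a closed walk, possibly a single vertex, that may repeat vertices and edges. The **budgeted prize-collecting traveling salesman problem** asks for a tour of cost at most $D$ whose vertex set has maximum weight. The **budgeted prize-collecting minimum spanning tree problem** asks the same of a tree. We study the unrooted versions, in which no vertex is prescribed. Throughout, $n=|V|$, $m=|V|+|E|$, and $P=\sum_v p_v\ge2$.

Paul et al. [13], motivated by the routing of repair work in a bikeshare system, gave a 2-approximation for both problems. Their algorithm calls a primal-dual subroutine with a multiplier $\lambda$ on the budget constraint. It works through the events of the subroutine one at a time to find a threshold $\lambda$ at which the output jumps across the budget. The runs on the two sides of the threshold differ only infinitesimally, which allows a tree to be built between them. The algorithm then recurses on sets of high potential, each with a new threshold search. The experiments in [13] use binary search on $\lambda$, but the proof needs the exact threshold. That paper closes by asking whether the recursion can be shortened or removed.

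We ask a question that comes before this one: *what do two runs have in common when their multipliers are not close?* The pruned trees can be very different. We show, however, that at every time the run with the smaller multiplier has coarser clusters and larger potentials. This is enough to interpolate between the two runs, however far apart they are.

The budgeted problems gain a great deal from this. Since only half of the optimal weight is required, the steps between consecutive multipliers can grow geometrically with no loss in the ratio. We obtain a 2-approximation that makes $O(\log P)$ calls in total, all on the whole graph. This removes the recursion and the threshold search, and the running time is nearly linear for polynomially bounded weights. The ratio itself is that of [13].

**Literature Review.** Johnson, Minkoff, and Phillips [11] derived a $(3+\epsilon)$-approximation for the unrooted budgeted tree problem from any 2-approximation for $k$-MST. The orienteering algorithm of Chekuri, Korula, and Pál [4] gives $2+\epsilon$ for tours in time $n^{O(1/\epsilon^2)}$. The ratio 2 of [13] is the best we know of in the literature for either unrooted problem. An erratum [14] withdraws the rooted claims of [13] and confirms the unrooted ones. We make no claim about rooted problems.

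The subroutine is due to Goemans and Williamson [8]. Arguments that compare the two sides of a threshold appear in Arora and Karakostas [2], Garg [6], Pedrosa and Rosado [15], and Breen et al. [3], from whom we take the notion of a kernel. Gholami et al. [7] recently obtained a 1.94281-approximation for $k$-MST. They also interpolate at a common parameter value, changing one edge at a time and adding one vertex at a time. The vertex order in our Lemma 5 is a form of their insertion order and of the pick routines in [3, 6, 13]. What is new here is interpolation between runs with different dual solutions, and the search that it permits.

Ahmadi et al. [1] prove a related monotonicity property, concerning the growth charged to a vertex when zero-cost edges to a root are added. Gholami et al. [7] extend it and compare growth at one multiplier with slack at another.

Fast implementations of a single run are due to Cole et al. [5] and to Hegde, Indyk, and Schmidt [9]. The latter authors also approximate a budgeted forest problem in nearly linear time [10], but lose constant factors in both the weight and the budget.

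Section 2 puts the two problems in a common form, and Section 3 describes the subroutine. Section 4 states the results and outlines the algorithm. Section 5 proves monotonicity and the upper bound, Section 6 chooses the multipliers, and Section 7 constructs the tree. Section 8 bounds the running time, and Section 9 treats forests.

## 2. Problem Formulation

For a tour or tree $A$, let $p(A)$ be the weight of its vertex set and $c(A)$ its cost, with edges counted by multiplicity. We solve the following problem.

> Given $L>0$, let $k^\star$ be the largest weight of a tour of cost at most $(2+1/P)L$. Find a tree of cost at most $L$ and weight at least $k^\star/2$.

For the tree problem, take $L=D$, since a doubled optimal tree is a tour of cost at most $2L$. For the tour problem, take $L=D/2$ and double the tree found. If $D=0$, the heaviest component of the zero-cost edges is optimal.

The term $1/P$ lets us round the costs. Delete the edges of cost more than $2L$, replace $c_e$ by $\lceil 2nPc_e/L\rceil$, and replace $L$ by $2nP$. A tree that is feasible afterwards was feasible before.

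An optimal tour may be assumed to have fewer than $2n$ edges: fix a spanning tree of it and delete cycles among its other edges. The same count holds for a doubled tree. The new cost of this tour is therefore at most $4nP+2n=(2+1/P)\cdot 2nP$.

From now on, $L=2nP$ and the costs are integers of size at most $4nP$. Running times count arithmetic operations, and after the rounding all numbers have $O(\log(nP))$ bits.

## 3. Primal-Dual Subroutine

We will mix the edges of two runs, so we first separate the growth of the dual variables from the rule that selects edges.

**Definition 1.** A *schedule* is a list of *entries* $(e,s)$, each an edge and a time $s\ge0$, in nondecreasing order of time. It is run on a weighted vertex set as follows. The current *clusters* are initially the singletons, and all dual variables $y_S$ are zero. The *potential* of a current cluster $C$ is
$$\pi(C)=p(C)-\sum_{S\subseteq C}y_S .$$
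The cluster is *active* while $\pi(C)>0$, and $y_C$ then grows at unit rate. Entries are processed at their times, in list order. An entry merges the clusters containing its two ends, so that their potentials add. It is *skipped* if its ends already lie in one cluster.

The state *at time $s$* is the state after all entries with time $s$ have been processed. The state *just before $s$* is the state at the same instant before any of them is processed. The *load* $\ell_v(s)$ is the value of $\sum_{S\ni v}y_S$ at time $s$. An entry $(uv,s)$ is *$\lambda$-paid* if $\lambda c_{uv}\le \ell_u(s)+\ell_v(s)$. A schedule is $\lambda$-paid if all its entries are.

**Algorithm 1** Primal-Dual Subroutine $\mathrm{PD}(\lambda)$, for $\lambda>0$

1. Start at time $s=0$ with the empty schedule.
2. While some cluster is active:
   - If an edge $uv$ joins two current clusters, at least one of them active, and $\ell_u(s)+\ell_v(s)=\lambda c_{uv}$, then append $(uv,s)$ and merge the clusters.
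   - Otherwise, advance $s$ until such an edge exists or a cluster becomes inactive.
3. Return the schedule.

Ties between edges are broken arbitrarily. Up to scaling and tie-breaking, this is the growth phase of [13]. The schedule is $\lambda$-paid, and at all times
$$\sum_{S:\,e\in\delta(S)}y_S\le\lambda c_e\qquad\text{for all } e\in E. \tag{1}$$
Here $\delta(S)$ is the set of edges that *leave* $S$, meaning that they have exactly one end in $S$.

In the run of any schedule, the clusters form a laminar family in which each nonsingleton has two children. A child is *live* if its potential is positive when it is merged, and *neutral* otherwise. The entries that are not skipped form a forest, and every cluster spans a subtree of it. We identify subtrees with their vertex sets. A subtree inherits its entries, so it can be run as a schedule on its own vertices.

**Definition 2.** A nonempty subtree $A$ of a cluster $S$ is *closed in $S$* if, whenever $A$ meets a cluster $C\subseteq S$, it meets every live child of $C$. A vertex $v\in C$ is a *founder* of $C$ if every cluster $C'$ with $v\in C'\subsetneq C$ is live.

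A cluster that is ever active has a founder, found by descending through live children. It follows that $A$ is closed exactly when it contains every founder of every cluster $C\subseteq S$ that it meets. If $S$ has a founder, unions and intersections of closed subtrees are therefore closed subtrees. We write $K(S,W)$ for the smallest closed subtree containing $W\subseteq S$, and we call $K(S)=K(S,\emptyset)$ the *kernel* of $S$.

**Lemma 1.** *Let $A$ be closed in $S$.*

*(a) Until $S$ is merged, the current clusters in the run of $A$ are the nonempty sets $C\cap A$ with $C$ current, and $C\cap A$ has the same potential as $C$.*

*(b) If $A=K(S,W)$, then every neutral cluster $C\subsetneq S$ that meets $A$ and misses $W$ is left by at least two edges of $A$.*

*Proof.* For (a), consider a merge inside $S$. If both children meet $A$, then the merging entry belongs to $A$, and the potentials add in both runs. If only one child meets $A$, then the other is neutral and adds nothing. Between merges, equal potentials fall at equal rates.

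For (b), $A$ contains a founder of $S$, which lies outside $C$. So at least one edge of $A$ leaves $C$. If only one does, then $A\setminus C$ is a subtree containing $W$. A cluster that meets $A\setminus C$ is disjoint from $C$ or strictly contains it, so it has no founder in $C$. Thus $A\setminus C$ is closed, contradicting minimality. □

In particular, $p(K(S))$ is at least the potential of $S$.

## 4. Main Result

Say that one run *dominates* another if two conditions hold at, and just before, every time:

- Each current cluster of the second run lies in a current cluster of the first.
- Each current cluster of the first run has at least the total potential of the current clusters of the second run inside it.

A vertex that lies in an active cluster of the second run then lies in one in the first run. Hence its load in the first run is at least as large.

**Theorem 1.** *If $0<\lambda'\le\lambda$, then $\mathrm{PD}(\lambda')$ dominates $\mathrm{PD}(\lambda)$, however ties are broken.*

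Part (a) of the next theorem is the upper bound of [13] in our notation. Part (b) follows a tour from one run to another.

**Theorem 2.** *Let $O$ be a tour with $p(O)>\lambda c(O)/2$.*

*(a) There is a first time $\tau(\lambda)$ at which $O$ lies in a single cluster $X(\lambda)$ of $\mathrm{PD}(\lambda)$. At that time,*
$$p(O)\le \tfrac12\lambda c(O)+\pi(X(\lambda)).$$

*(b) Let $0<\lambda'\le\lambda$, and let $Z$ be the cluster of $\mathrm{PD}(\lambda')$ at time $\tau(\lambda)$ that contains $X(\lambda)$. Then $K(X(\lambda'))\subseteq K(Z)$.*

The main technical step is the following. Its part (b) places no upper limit on $\lambda/\lambda'$.

**Theorem 3.** *Let $q$ be a positive integer and $0<\lambda'\le\lambda$. Let $Z$ be an active cluster of $\mathrm{PD}(\lambda')$ at time $t$ with $p(K(Z))\ge q$.*

*(a) There is a tree $A$ with $p(A)\ge q$ and $\lambda'c(A)\le 2(q-1)$.*

*(b) Suppose that $X\subseteq Z$ is a cluster of $\mathrm{PD}(\lambda)$ at time $t$ with potential $\pi>0$ and $p(K(X))<q$. Then there is a tree $A$ with $p(A)\ge q$ and*
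$$\lambda'c(A)\le 2(q-1-\pi).$$

*Given the schedules, either tree can be found in $O(n\log^2 n)$ time.*

To see how these results fit together, ignore rounding. Suppose that $O$ has cost $2L$ and known weight $k$, and put $q=k/2$, $\mu=\lambda L$, and $\mu'=\lambda'L$. Theorem 2 supplies a cluster with potential at least $k-\mu$. Theorem 3(b) then gives $\mu'c(A)/L\le 2\mu-k$, so $A$ is feasible whenever
$$k-\mu'\le 2(k-\mu).$$
The distance from $\mu$ to $k$ may therefore double at each step. Once it reaches $k/2$, the potential alone forces the kernel to have weight $q$.

In Section 6 we turn this into a procedure $\mathrm{Test}(q,r)$. It either returns a tree of cost at most $L$ and weight at least $q$, or fails and thereby certifies $k^\star\le 2r-2$.

**Algorithm 2** Overview of the Algorithm

1. Set $a=1$ and $b=\lceil P/2\rceil$. Let $A$ be a single vertex of positive weight.
2. While $a<b$, put $d=b-a$, $q=a+\lceil d/3\rceil$, and $r=a+\lceil 2d/3\rceil$, and call $\mathrm{Test}(q,r)$.
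   - If it returns a tree, store the tree as $A$ and set $a=q$.
   - Otherwise, set $b=r-1$.
3. Return $A$.

Runs of PD are stored and shared between tests.

**Theorem 4.** *Algorithm 2 gives a deterministic 2-approximation for the unrooted budgeted prize-collecting traveling salesman and minimum spanning tree problems with nonnegative integer weights. It makes $O(\log P)$ calls to* PD *and runs in $O(m\log n\log(nP)\log P)$ time. For unit weights, the time is $O(m\log^3n)$.*

## 5. Monotonicity and the Upper Bound

**Lemma 2.** *Run a schedule $\sigma$ on $U$ and a schedule $\sigma'$ on $U'\supseteq U$, where each vertex of $U$ is at least as heavy in the second run. Suppose that the ends of every entry $(e,s)$ of $\sigma$ lie in a common cluster of $\sigma'$ at time $s$. Then $\sigma'$ dominates $\sigma$. In particular, this holds if $\sigma'$ contains all entries of $\sigma$.*

*Proof.* The containment of clusters is immediate. Define the excess of a cluster $C'$ of $\sigma'$ as its potential minus the total potential of the clusters of $\sigma$ inside it. Initially every excess is nonnegative.

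At each instant, process the entries of $\sigma'$ first. These add excesses together, and the entries of $\sigma$ then change no excess. Between entries, $\pi(C')$ falls at rate at most one. If $C'$ contains an active cluster of $\sigma$, the subtracted total falls at rate at least one, so the excess does not decrease. If it contains none, the excess equals $\pi(C')\ge0$. □

*Proof of Theorem 1.* We verify the hypothesis of Lemma 2. Suppose that $(uv,s)$ is the first entry of $\mathrm{PD}(\lambda)$ that violates it, and let $\sigma$ consist of the earlier entries. Then $\mathrm{PD}(\lambda')$ dominates $\sigma$.

In the run of $\sigma$ at time $s$, one of $u,v$ lies in an active cluster, and their loads sum to $\lambda c_{uv}$. So in $\mathrm{PD}(\lambda')$ at time $s$, one of them lies in an active cluster and their loads sum to at least $\lambda'c_{uv}$. They lie in different clusters, so (1) gives equality. Algorithm 1 would then have merged these clusters at time $s$, a contradiction. □

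*Proof of Theorem 2.* Let $\Pi$ be the total potential of the current clusters that meet $O$. It starts at $p(O)$, and merges cannot reduce it. Hence at every moment
$$\Pi\ge p(O)-\sum_{S:\,S\cap O\ne\emptyset}y_S .$$
Let $\tau$ be the first time at which $O$ lies in one cluster, with $\tau=\infty$ if there is none. Up to and including time $\tau$, no set with $y_S>0$ contains $O$. If such a set meets $O$, the tour crosses its boundary at least twice. By (1),
$$\Pi\ge p(O)-\tfrac12\lambda c(O)>0\qquad\text{at and just before every time }s\le\tau. \tag{2}$$
All potentials eventually vanish, so $\tau$ is finite, and (a) follows.

For (b), Theorem 1 gives $\tau(\lambda')\le\tau$ and $X(\lambda')\subseteq Z$. Let $C$ be a cluster of $\mathrm{PD}(\lambda')$ with $X(\lambda')\subseteq C\subsetneq Z$. It is merged at some time $s\in(\tau(\lambda'),\tau]$. By (2) and Theorem 1, the cluster of $\mathrm{PD}(\lambda')$ containing $O$ is active just before $s$. Merges only add potential, so $C$ is live.

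A founder of $X(\lambda')$ is therefore a founder of $Z$. Thus $K(Z)\cap X(\lambda')$ is a nonempty subtree closed in $X(\lambda')$, and it contains $K(X(\lambda'))$. □

## 6. Setting $\lambda$

Fix integers $2\le q\le r\le\lceil P/2\rceil$. We define a decreasing sequence of integers $\mu_j$, and we write $g_j=2r-\mu_j$ and $\lambda_j=\mu_j/L$.

Start with $\mu_1=2q-2$, so that $g_1\ge2$. While $\mu_j\ge r$, let $h_j$ be the largest power of two that is at most $g_j/2$. Let $\mu_{j+1}$ be the largest multiple of $h_j$ that is less than $\mu_j$. Then
$$\mu_{j+1}\ge\mu_j-g_j/2\ge r/2>0. \tag{3}$$
Let $J$ be the last index, so that $\mu_J\le r-1$. Each power of two serves as $h_j$ at most three times, so $J=O(\log P)$. The use of multiples of powers of two is what lets different tests share runs.

A *snapshot* of a run is a pair $(X,t)$ such that the cluster $X$ is formed at time $t$ and is current at time $t$. Singletons are formed at time 0. A run has fewer than $2n$ snapshots.

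**Algorithm 3** $\mathrm{Test}(q,r)$

1. Compute or look up $\mathrm{PD}(\lambda_1),\dots,\mathrm{PD}(\lambda_J)$.
2. If some snapshot $(Z,t)$ of $\mathrm{PD}(\lambda_1)$ has $Z$ active and $p(K(Z))\ge q$, return the tree of Theorem 3(a).
3. For each $j<J$ and each snapshot $(X,t)$ of $\mathrm{PD}(\lambda_j)$ with $\pi(X)\ge g_j-\frac32$, let $Z$ be the cluster of $\mathrm{PD}(\lambda_{j+1})$ at time $t$ that contains $X$. If $p(K(X))<q\le p(K(Z))$, return the tree of Theorem 3(b).
4. Fail.

**Lemma 3.** *A tree returned by $\mathrm{Test}(q,r)$ has weight at least $q$ and cost at most $L$. If the test fails, then $k^\star\le2r-2$.*

*Proof.* Theorem 3 gives the weight. In Step 2, $\mu_1c(A)/L\le 2q-2=\mu_1$. In Step 3, the inequalities $q\le r$, $g_j\ge2$, and (3) give
$$\mu_{j+1}\,c(A)/L\le 2\left(q-1-g_j+\tfrac32\right)\le \mu_j-g_j+1\le\mu_j-g_j/2\le\mu_{j+1}.$$

Now suppose that a tour $O$ has $c(O)\le(2+1/P)L$ and $p(O)\ge2r-1$. Since $\mu_j\le2r-2<P$, we have $\lambda_jc(O)/2\le\mu_j+\frac12$. By Theorem 2(a), each pair $(X(\lambda_j),\tau(\lambda_j))$ is a snapshot with potential at least $g_j-\frac32>0$. For $j=J$ this potential is at least $r-\frac12$, so $p(K(X(\lambda_J)))\ge r\ge q$.

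Let $j$ be the first index with $p(K(X(\lambda_j)))\ge q$. If $j=1$, Step 2 succeeds. Otherwise, Theorem 2(b) shows that the snapshot of $X(\lambda_{j-1})$ satisfies the conditions of Step 3. □

*Proof of Theorem 4, apart from the running time.* By Lemma 3, Algorithm 2 maintains $c(A)\le L$, $p(A)\ge a$, and $k^\star\le2b$. Each round replaces $[a,b]$ by a nonempty subinterval of length at most $2d/3$. After $O(\log P)$ rounds, $a$ and $b$ reach a common value $b^\star$, and $p(A)\ge b^\star\ge k^\star/2$.

It remains to count the distinct multipliers. Each round contributes one value $\mu_1$. In any round, $g_1=2(r-q+1)>2d/3$, so
$$h_j>g_j/4>d/6\qquad\text{and}\qquad 0<2r-\mu_{j+1}\le g_j+h_j<5h_j .$$
Both $r$ and $b^\star$ lie in $[a,b]$, so $|2r-2b^\star|\le2d<12h_j$. Hence $\mu_{j+1}$ is a multiple of $h_j$ at distance less than $17h_j$ from the fixed number $2b^\star$. For each power of two up to $P$, there are at most 34 such values. The total over all rounds is $O(\log P)$. □

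## 7. Constructing a Tree

A tree, run as a schedule, is *pruned up to time $t$* if at every time $s<t$ each inactive current cluster is left by at least two of its edges. The next lemma is the degree argument of Goemans and Williamson [8]. It holds for any nonnegative real weights.

**Lemma 4.** *Let $A$ be a $\lambda$-paid tree whose entries have times at most $t$. Suppose that $A$ is pruned up to time $t$ and has potential $\pi$ at time $t$. Then*
$$\lambda c(A)\le2\,(p(A)-\pi-t).$$

*Proof.* Since $A$ is paid, $\lambda c(A)\le\sum_Sy_S\,|\delta(S)\cap E(A)|$. At a time $s<t$, contract the current clusters. This gives a tree with $\alpha(s)$ active nodes, in which every inactive node has degree at least two. The degrees of the active nodes therefore sum to at most $2\alpha(s)-2$. Integrating over $[0,t]$ gives $\lambda c(A)\le2\sum_Sy_S-2t=2(p(A)-\pi)-2t$. □

The term $-t$ allows us to give one vertex an artificial weight $t$ at no charge. Every cluster containing that vertex then stays active until time $t$. We next show that one such vertex suffices while a kernel is built up.

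**Lemma 5.** *Let $Z$ be an active cluster at time $t$ of a $\lambda$-paid schedule, and let $v$ be a founder of $Z$. In $O(n\log n)$ time, we can order $K(Z)$ as $x_1=v,x_2,\dots,x_N$ so that every prefix $K_i=\{x_1,\dots,x_i\}$ is a subtree with the following property. For $i\ge2$, if $K_i$ is run with the weight of $x_i$ replaced by $t$, then it is $\lambda$-paid and pruned up to time $t$.*

We defer the proof to the end of the section.

*Proof of Theorem 3(a).* Apply Lemma 5 and take the first $i$ with $p(K_i)\ge q$. If $i=1$, the cost is zero. Otherwise, Lemma 4 with the modified weights gives
$$\lambda'c(K_i)\le2\,(p(K_{i-1})+t-t)\le2(q-1).\qquad\square$$

*Proof of Theorem 3(b).* We first reduce to two schedules that differ in one entry. We then pass from one kernel to the other a vertex at a time.

**Mixing the schedules.** Let $\sigma_0$ consist of the entries of $\mathrm{PD}(\lambda)$ inside $X$. Let $f_1,\dots,f_M$ be the entries of $\mathrm{PD}(\lambda')$ inside $Z$, in order. Form $\sigma_j$ by merging the lists $\sigma_0$ and $f_1,\dots,f_j$ by time, with the $f$'s first in case of ties, and run it on $Z$. An edge that appears in both lists is treated as two parallel entries.

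By Lemma 2, $\sigma_j$ dominates both lists. Each list is $\lambda'$-paid when run alone, so $\sigma_j$ is $\lambda'$-paid. Moreover, the cluster $X_j\supseteq X$ of $\sigma_j$ at time $t$ has potential at least $\pi$.

We have $K(X_0)=K(X)$. By Theorem 1, $\sigma_M$ skips every entry of $\sigma_0$, so $K(X_M)=K(Z)$. Bisection therefore finds an index $j$ such that $T=K(X_{j-1})$ and $K=K(X_j)$ satisfy
$$p(T)<q\le p(K).$$
An entry skipped in $\sigma_{j-1}$ is also skipped in $\sigma_j$. Hence $T\cup K$ lies in the forest of $\sigma_{j-1}$ together with $f_j$, and it contains at most one cycle.

Let $v$ be a founder of $X_{j-1}$, so that $v\in T$. In $\sigma_{j-1}$, the cluster of $v$ is active just before every time $s\le t$. Since $\sigma_j$ dominates $\sigma_{j-1}$, the same holds in $\sigma_j$, so $v$ is a founder of $X_j$. Order $K$ from $v$ as in Lemma 5.

**Passing from $T$ to $K$.** We build trees $H_1=T,H_2,\dots,H_N$. The tree $H_i$ consists of all of $K_i$ and some entries of $T$, ordered as in $\sigma_j$. When run with the true weights, it satisfies two conditions.

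- **(I)** The entries outside $K_i$ are $\lambda'$-paid, and the potential at time $t$ is at least $\pi$.
- **(II)** At each time $s<t$, every inactive cluster that misses $K_i$ is left by at least two edges of $H_i$.

Both conditions hold for $H_1$ by Lemma 1. For $i\ge2$, let $f$ be the entry that joins $x_i$ to $K_{i-1}$. There are three cases.

1. *The entry $f$ already belongs to $H_{i-1}$.* Put $H_i=H_{i-1}$.

2. *The vertex $x_i$ is not in $H_{i-1}$.* Add $x_i$ and $f$. Lemma 2 gives (I). Both ends of $f$ lie in $K_i$, so the clusters that miss $K_i$ are unaffected, and (II) persists.

3. *The entry $f$ closes a cycle.* Let $f'$ be the last entry of this cycle in the order of $\sigma_j$. It is skipped in $\sigma_j$, so it does not belong to $K$. It is also skipped in $H_{i-1}+f$. The tree $H'=H_{i-1}+f-f'$ therefore contains $K_i$ and dominates $H_{i-1}$. In the run of $H'$, let $S$ be the cluster of all its vertices, and put $H_i=K(S,K_i)$. Lemma 1(a) gives (I). Since $S$ is active at time $t$, any cluster that is inactive earlier is a neutral proper subset of $S$. So Lemma 1(b) gives (II).

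Case 3 occurs at most once, because $f'$ never returns and $T\cup K$ has at most one cycle.

**Bounding the cost.** Since $H_N\supseteq K$, there is a first $i$ with $p(H_i)\ge q$, and $i\ge2$. The weight increases only in Case 2, so $H_i$ is $H_{i-1}$ with the new leaf $x_i$.

Run $H_i$ with the weight of $x_i$ replaced by $t$. By Lemma 2, this run dominates both the run of $H_{i-1}$ and the modified run of $K_i$. By (I) and Lemma 5, it is $\lambda'$-paid and has potential at least $\pi$ at time $t$.

It is also pruned up to time $t$. Let $C$ be an inactive cluster at a time $s<t$. If $C$ misses $K_i$, then it is an inactive cluster in the run of $H_{i-1}$, and (II) applies. If $C$ meets $K_i$, then $C\cap K_i$ is a current cluster in the modified run of $K_i$, and it is inactive by domination. By Lemma 5, two edges of $K_i$ leave it, and these edges leave $C$.

Lemma 4 now gives
$$\lambda'c(H_i)\le2\,\bigl(p(H_{i-1})+t-\pi-t\bigr)\le2(q-1-\pi).$$
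We return $A=H_i$. The running time is checked in Section 8. □

*Proof of Lemma 5.* Root the tree that spans $Z$ at $v$, and grow a subtree $A$ from $v$. A *target* is a live cluster $S\subsetneq Z$ that misses $A$ while its parent meets $A$. Thus $A$ is closed exactly when there are no targets.

We keep the targets on a stack. Whenever a vertex $x$ is added, starting with $v$, we go through the nonsingleton clusters in $Z$ that $A$ now meets for the first time, from largest to smallest. For each one, we push its child that misses $x$, provided that this child is live. To choose the next vertex, we look at the top target $S$ and take the first vertex $x\notin A$ on the path from $A$ to $S$. If $x\in S$, we pop $S$ before adding $x$.

We claim that the stack holds exactly the targets, and that their parents form a chain that increases from top to bottom. The parent of the top target is a subtree that meets $A$ and contains the target, so it contains $x$. Consequently,
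$$x\text{ lies in the parent of every target present when }x\text{ is chosen.} \tag{4}$$
The vertex $x$ lies in no lower target, because the top parent meets $A$ and hence lies in the sibling of that target. The newly met clusters contain $x$ and previously missed $A$, so they lie strictly inside all the old parents. This proves the claim by induction.

If $A\subseteq K(Z)$, then $K(Z)$ meets the top target and so contains $x$. The procedure therefore ends with $A=K(Z)$. Each cluster is first met only once, and $x$ can be found by binary search among the ancestors of a vertex of the top target. The time is $O(n\log n)$.

Fix $i\ge2$ and a cluster $C\subseteq Z$ that meets $K_i$ but misses $x_i$. We show two facts:

- **(i)** The subtree $K_i\cap C$ is closed in $C$.
- **(ii)** If $C$ is neutral, then at least two edges of $K_i$ leave $C$.

If (i) failed, then a target with its parent inside $C$ would have been present when $x_i$ was chosen, contrary to (4).

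For (ii), note that $v\notin C$, since $v$ is a founder. Let $w$ be the first vertex of $C$ to be added, and let $S_0$ be the top target when $w$ was chosen. Suppose that the parent edge of $w$ is the only edge of $K_i$ leaving $C$. Say that a vertex is *below $w$* if it is $w$ or a descendant of $w$. Then every vertex of $K_i$ below $w$ lies in $C$.

The target $S_0$ lies below $w$. So does every target pushed when a vertex $x$ below $w$ is added, because a cluster first met at $x$ lies below $x$.

Just after $w$ is added, some target $S^*$ on the stack is disjoint from $C$ and is either $S_0$ or newly pushed. To see this, note that $S_0\ne C$, since $S_0$ is live. Nor is $S_0$ a proper subset of $C$, since its parent met $A$ before $C$ did. If $S_0$ is disjoint from $C$, take $S^*=S_0$. Otherwise, let $C^*$ be the largest neutral cluster with $C\subseteq C^*\subsetneq S_0$. Its parent is live, so its sibling is live. That sibling is pushed when $w$ is added, and we take it as $S^*$.

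The set $S^*$ lies below $w$ and outside $C$, so it misses $K_i$. It therefore stays on the stack until after $x_i$ is added. By induction, at each step after $w$ up to step $i$, the top target lies below $w$, and so does the added vertex. Hence $x_i\in C$, a contradiction. This proves (ii).

Finally, run $K_i$ with weight $t$ on $x_i$. Up to time $t$, its current clusters are the nonempty intersections of $K_i$ with the original ones. The cluster containing $x_i$ is active at all times before $t$. By (i) and Lemma 1(a), the others have their original potentials. Thus no load decreases, and $K_i$ is $\lambda$-paid. A cluster that is inactive before time $t$ comes from a neutral cluster missing $x_i$, so (ii) shows that $K_i$ is pruned. □

## 8. Running Time

**One call to PD.** We use the edge-splitting method of [5, 9], which we recall briefly. Multiply all weights and all values $\lambda c_e$ by $2L$. They become even integers of size $O(nP^2)$.

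All events then occur at integer times. By induction, the loads within a cluster have a common parity, which is that of the current time if the cluster is active. A merge preserves this property, because the loads at the ends of its edge have an even sum. An edge between two active clusters therefore has even slack.

For an edge with slack $\Delta>0$, set an alarm at each end for the moment when that end's load has grown by $\lceil\Delta/2\rceil$. The edge cannot become tight before an alarm is due. When one is due, the slack has at least halved, and we reset both alarms. An edge with zero slack is added as soon as one of its ends is in an active cluster. An edge inside a cluster is discarded.

Each cluster keeps its alarms in a meldable heap, and loads are kept by union-find with offsets. Each edge is handled $O(\log(nP))$ times, so one call takes $O(m\log n\log(nP))$ time.

**All kernel weights of a run.** Every merge in PD involves a live cluster, so every cluster has a founder. Replay the schedule, keeping each current cluster $S$ partitioned into blocks that form a rooted tree. The root block is $K(S)$, and $K(S,\{u\})$ is the union of the blocks on the path from the block of $u$ to the root. To *expose* $u$ is to fuse these blocks into the root.

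Suppose that $u_1u_2$ merges $S_1\ni u_1$ with $S_2\ni u_2$, where $S_1$ is live. A closed subtree of the union consists of closed subtrees of $S_1$ and $S_2$ that contain $u_1$ and $u_2$. If $S_2$ is neutral, it may instead be a closed subtree of $S_1$ alone. This gives two update rules:

- If $S_2$ is live, expose $u_1$ and $u_2$ and fuse the two roots.
- If $S_2$ is neutral, expose $u_2$ and make the root of $S_2$ a child of the block of $u_1$.

Each fusion removes a block, so union-find gives all kernel weights in $O(n\log n)$ time. Replaying two schedules together finds the clusters $Z$ in Step 3 of Algorithm 3 within the same bound.

**One set $K(S,W)$ in an arbitrary schedule.** Mark $W$ and a founder of $S$, and go through the merges inside $S$ in reverse order. If the merged cluster contains a mark, and each child is live or contains a mark, then mark both ends of the merging entry. Every mark is forced, and the final marked set is a closed subtree, so it is $K(S,W)$. For a schedule with $O(n)$ entries this takes $O(n\log n)$ time.

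The proof of Theorem 3 uses this procedure $O(\log n)$ times in the bisection and at most once in Case 3. This gives the stated $O(n\log^2n)$ bound.

Apart from its calls to PD, a test thus takes $O(n\log n\log(nP))$ time. There are $O(\log P)$ tests and $O(\log P)$ calls in all, which completes the proof of Theorem 4. □

## 9. Extension to Forests

Liang and Zhang [12] study the problem of spanning as many vertices as possible with a forest $F$ such that $c(F)+\kappa\,\omega(F)\le D$. Here $\omega(F)$ is the number of components and $\kappa>0$ is a fixed charge. They leave a 2-approximation open. The reduction below, combined with [13], already gives that ratio, and our algorithm gives it quickly.

**Theorem 5.** *The budgeted forest problem with a fixed charge per component and nonnegative integer vertex weights has a 2-approximation that runs in $O(m\log n\log(nP)\log P)$ time.*

*Proof.* If $D<\kappa$, only the empty forest is feasible. Otherwise, add a new edge of cost $\kappa$ between every two vertices. A nonempty feasible forest extends to a tree of cost at most $D-\kappa$ by adding $\omega(F)-1$ new edges. Conversely, deleting the new edges from such a tree leaves a feasible forest on the same vertices. So Theorem 4 gives the ratio.

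For the running time, we must run PD without listing the new edges. After rounding, they are either all deleted or have a common cost $\kappa'$. No load exceeds the current time, so no new edge is tight before $s_0=\lambda\kappa'/2$.

If some cluster is active just before $s_0$, let $v$ be one of its founders. Every active cluster has a founder with load $s_0$, so all of them can be merged through new edges at $v$. From then on, only the cluster of $v$ can be active, and $v$ has the largest load. Whenever a new edge leaving this cluster is tight, so is the new edge from $v$ to the same outside vertex. It therefore suffices to insert the $n-1$ new edges at $v$ at time $s_0$. □

## 10. Conclusion and Future Work

The factor 2 for the unrooted budgeted problems needs neither an exact threshold nor a recursion. Potentials can only rise when the multiplier falls, so the potential certified by one run can be carried into a tree built with another. A logarithmic number of runs then suffices.

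Our geometric steps rely on asking for only half of the optimal weight, so they do not apply to $k$-MST. It would be interesting to reach Garg's factor of exactly 2 for that problem in nearly linear time. We also do not know whether the number of calls can be polylogarithmic in $n$ for arbitrary weights, or whether rooted tours admit a comparably fast 2-approximation.
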